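# The Basin of Attraction of Alternating Minimization for Random Quadratic Equations with Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a structured sparse vector from the magnitudes of $m$ Gaussian measurements by Model-based CoPRAM, the alternating minimization algorithm of Jagatap and Hegde. Let $K$ be the sparsity plus the logarithm of the number of admissible supports. Their analysis gives linear convergence from $O(K)$ samples when the initial relative error is at most $0.0035$. We prove that, for any $\alpha>0$, the same iteration converges from every initial point in the model having correlation at least $\alpha$ with the signal, provided $m\ge CK\alpha^{-6}$. The guarantee is uniform over signals and initial points, and tolerates adversarial noise. We also prove that the exponent $6$ is optimal. Thus the worst-case radius of the basin of attraction is $1-\Theta((K/m)^{1/3})$.

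## 1 Introduction

**Motivation:** Let $A\in\mathbb R^{m\times n}$ have independent standard Gaussian entries and rows $a_i^\top$. We wish to recover a vector $x^*$, up to sign, from

$$y_i=|a_i^\top x^*|+w_i,\quad i\in[m],\qquad x^*\in\mathcal M. \tag{1}$$

Here $w$ is noise, and the model $\mathcal M$ consists of $s$-sparse vectors whose supports follow a prescribed pattern, such as a rooted tree or a union of blocks.

Jagatap and Hegde [1] proposed Model-based CoPRAM for the noiseless problem, extending their method for ordinary sparsity [2]. It alternates between estimating the missing signs and running Model-based CoSaMP [3]. Their main theorem gives linear convergence once $\operatorname{dist}(x^0,x^*)\le\delta_0\|x^*\|$, with a sample size of order $s$ plus the logarithm of the number of supports. (Their statement omits the logarithm, which their union bound supplies.) Although the statement allows $0<\delta_0<1$, the proof fixes $\delta_0=0.0035$ and reports a contraction factor of about $0.96$.

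Other guarantees for such iterations also assume a start in a small ball around the signal. They cover projected gradient methods [4], finite termination of hard thresholding pursuit and of alternating minimization [5, 6], and uniform, instance optimal recovery by thresholded amplitude flow [7]. Without a structural constraint, alternating minimization is known to converge from weakly correlated starts, for complex measurements [8, 9] or with fresh samples in each iteration [10]. Those arguments do not control a nonconvex projection, which can discard the progress made in a step.

Under structural constraints, weak starts have instead been handled by a separate power iteration [11, 12]. For generative priors, the bound in [12] asks for a sample size of order $\alpha^{-2}\log m$ times the model complexity, where $\alpha$ is the initial correlation. To our knowledge, the size of the basin of the constrained alternating minimization itself was unknown, even for ordinary sparsity.

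**Our contributions:** We determine this size in the worst case over models.

1. For every structured sparsity model, the iteration of [1] converges from correlation $\alpha$ when $m\ge CK\alpha^{-6}$ (Theorem 3.1). In particular, $O(K)$ samples suffice for every fixed $\delta_0<1$. No larger radius is possible, since the ball of radius one contains $x^0=0$.
2. The exponent is optimal. For block sparsity, the iteration can be trapped forever when $CK\le m\le cK\alpha^{-6}$ (Theorem 3.4).
3. The exponent belongs to the iteration and not to the problem. A short spectral stage reduces the requirement to $O(s+(\ell+\sqrt{s\ell})\alpha^{-2})$ for a guess independent of $A$, where $e^\ell$ bounds the number of supports (Proposition 3.5).

**Techniques:** A chaining argument compares each iteration with a projected population step, with error $O(\sqrt{K/m})$ and no logarithmic loss. The main new step is to track two quantities together: the correlation, and the mass of the iterate outside the true support. The first never decreases, while the second contracts slowly. Once the second is a small fraction of the first, the correlation grows geometrically. The lower bound shows that sampling error can halt the contraction before that point.

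Our auxiliary arguments adapt the CoSaMP analysis of [3, 13], the bound on sign errors in [14], and the sign-counting method of [15].

## 2 Background

### 2.1 Structured sparsity

Let $\mathbb M$ be a family of subsets of $[n]$ of size at most $s$. The model $\mathcal M$ is the set of vectors supported within a member of $\mathbb M$. CoSaMP also uses a family $\mathbb M'$ of sets of size at most $2s$, such that each union of two members of $\mathbb M$ lies in a member of $\mathbb M'$. By default $\mathbb M'$ consists of these unions. Fix $\ell\ge1$ with $|\mathbb M|\le e^\ell$ and $|\mathbb M'|\le e^{2\ell}$, and put

$$K=s+\ell .$$

For ordinary sparsity we may take $\ell=s\log(en/s)$. For rooted subtrees with $s$ nodes in a binary tree, let $\mathbb M'$ consist of the rooted subtrees with $\min(2s,n)$ nodes. The Catalan bound then permits $\ell=s\log4$.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $h_S$ for $h$ with its entries outside $S$ set to zero. Let $\mathbb W$ consist of the sets $\Omega\cup S_1\cup S_2\cup S_3$ with $\Omega\in\mathbb M'$ and $S_i\in\mathbb M$. Define

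$$\|h\|_*=\max_{W\in\mathbb W}\|h_W\|,\qquad G=A^\top A/m .$$

The letters $C,c$ denote positive absolute constants that may change between occurrences.

### 2.2 Model-based CoSaMP

Given data $\tilde y$ and an estimate $x$ with selected support $S\in\mathbb M$, one iteration of Model-based CoSaMP [3] is as follows.

1. Set $r=A^\top(\tilde y-Ax)/m$, and choose $\Omega\in\mathbb M'$ maximizing $\|r_\Omega\|$.
2. Set $\Gamma=\Omega\cup S$, and let $b$ minimize $\|\tilde y-Ab\|$ over vectors supported in $\Gamma$.
3. Choose $S^+\in\mathbb M$ maximizing $\|b_{S^+}\|$. Return $b_{S^+}$, with selected support $S^+$.

The maximizations are exact, and ties are broken arbitrarily. For trees they take polynomial time [16]. The output is a nearest point of $\mathcal M$ to $b$. Our convergence proof applies unchanged to the convention $\Gamma=\Omega\cup\operatorname{supp}(x)$.

### 2.3 Phaseless signal recovery

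We measure accuracy by

$$\operatorname{dist}(x,x^*)=\min_\pm\|x\pm x^*\|,\qquad \operatorname{corr}(x,x^*)=\frac{|\langle x,x^*\rangle|}{\|x\|\,\|x^*\|}.$$

Set $\operatorname{sign}(0)=1$, and let $\circ$ denote the entrywise product. Let $x,x^*$ be unit vectors with $\langle x,x^*\rangle=\sin\varphi$ and $|\varphi|\le\pi/2$. For a standard Gaussian vector $a$, a classical identity gives $\mathbb E|a^\top x||a^\top x^*|=\frac2\pi(\cos\varphi+\varphi\sin\varphi)$. Extending it homogeneously and differentiating in $x$ yields the population step

$$T(x,x^*):=\mathbb E\big[\operatorname{sign}(a^\top x)\,|a^\top x^*|\,a\big]=\frac2\pi\big(\cos\varphi\;x+\varphi\,x^*\big). \tag{2}$$

This map is Lipschitz on the sphere, and $\|T\|\le1$ by Cauchy–Schwarz.

## 3 Algorithm

Algorithm 1 is the descent stage of Model-based CoPRAM [1]. It uses the same measurements in every iteration.

**Algorithm 1** Model-based CoPRAM, descent stage

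**Input:** $A$, $y$, a vector $x^0\in\mathcal M$ with an admissible support, and any integer $L\ge1$.

For $t=0,1,2,\dots$:

1. Set $\tilde y=\operatorname{sign}(Ax^t)\circ y$.
2. Obtain $x^{t+1}$ by $L$ iterations of Model-based CoSaMP on $\tilde y$, started at $x^t$.

### 3.1 Convergence of Model-based CoPRAM

**Theorem 3.1.** *Let $0<\alpha\le1$ and*

$$m\ge CK\alpha^{-6}.$$

*With probability at least $1-e^{-c\alpha^6m}$, the following holds simultaneously for all nonzero $x^*,x^0\in\mathcal M$ and all $w$ satisfying*

$$\operatorname{corr}(x^0,x^*)\ge\alpha,\qquad \|x^0\|\le2\|x^*\|,\qquad \|w\|\le c\alpha^3\sqrt m\,\|x^*\|.$$

*For every $t\ge C\alpha^{-2}\log(2/\alpha)$, Algorithm 1 satisfies $\operatorname{dist}(x^t,x^*)\le\|x^*\|/3$ and*

$$\operatorname{dist}(x^{t+1},x^*)\le\frac12\operatorname{dist}(x^t,x^*)+\frac{32\|w\|}{\sqrt m}. \tag{3}$$

*If $\operatorname{dist}(x^0,x^*)\le\|x^*\|/3$, these conclusions hold for all $t\ge0$.*

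On the event of the theorem, rescaling $x^0$ to length $\|y\|/\sqrt m$ enforces the norm condition. Alternatively, $\operatorname{dist}(x^0,x^*)\le\delta_0\|x^*\|$ implies both conditions on $x^0$, with $\alpha^2=1-\delta_0^2$. So the iteration converges from every radius $\delta_0<1$ when

$$m\ge CK(1-\delta_0)^{-3}. \tag{4}$$

**Proof sketch:** Let $\rho$ be the current correlation, and let $\tau$ be the norm of the normalized iterate outside the true support. Each step follows the projected version of (2) up to an error of order $\eta=\sqrt{K/m}$. We show that $\rho$ does not decrease and that

$$\tau^+\le\frac{\tau+C\eta}{1+\alpha^2/4}.$$

Hence $\tau$ falls to $O(\eta/\alpha^2)$. Once $\tau<\rho/10$, comparison with the true support forces $\rho$ to grow geometrically. The condition $\eta/\alpha^2\le c\alpha$ gives the sixth power.

The required control of the sampling error is the following lemma. For unit vectors $x,x^*$, set

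$$E(x,x^*)=\frac1mA^\top\big(\operatorname{sign}(Ax)\circ|Ax^*|\big)-T(x,x^*).$$

**Lemma 3.2.** *There is an absolute $\eta_0>0$ such that, for $0<\eta\le\eta_0$ and $m\ge K/\eta^2$, the following hold with probability at least $1-Ce^{-\eta^2m}$.*

*(a) $\|(G-I)h\|_*\le C\eta\|h\|$ for all $h$ supported in a member of $\mathbb W$.*

*(b) $\|E(x,x^*)\|_*\le C\eta$ for all unit $x,x^*\in\mathcal M$.*

*(c) $\|E(x,x^*)-E(x',x^*)\|_*\le C\eta(\|x-x'\|+\eta)^{1/5}$ for all unit $x,x',x^*\in\mathcal M$.*

*(d) For all $x,x^*\in\mathcal M$ with $\|x^*\|=1$ and $\|x-x^*\|\le\eta^3$,*

$$\big\|\operatorname{sign}(Ax)\circ|Ax^*|-Ax^*\big\|\le C\eta^{3/5}\sqrt m\,\|x-x^*\|.$$

Appendix A proves both statements. Taking $K=s(1+\log4)$ in the theorem gives the result for trees.

**Corollary 3.3.** *Consider rooted tree sparsity with root coordinate $1$ and $w=0$. If $m\ge Cs\alpha^{-6}$, then with probability at least $1-e^{-c\alpha^6m}$ the following holds for every nonzero $x^*\in\mathcal M$ with $|x_1^*|\ge\alpha\|x^*\|$. Algorithm 1, started at $(\|y\|/\sqrt m)e_1$, converges linearly to $\pm x^*$.*

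When the root is the Haar scaling coefficient, $|x_1^*|/\|x^*\|$ is the absolute mean of the signal divided by its root mean square. If this ratio is bounded below, $O(s)$ samples suffice without any initialization stage.

Theorem 3.1 relies on the model being a union of coordinate subspaces. For a union of two arbitrary lines, spanned by unit vectors $x$ and $x^*$, equation (2) gives

$$\langle T,x\rangle-\langle T,x^*\rangle=\tfrac2\pi(1-\sin\varphi)(\cos\varphi-\varphi).$$

This is positive at every correlation below $0.67$, so even the projected population iteration stays on the wrong line.

### 3.2 Optimality of the exponent

Let $s$ be even and $q\ge3$. Divide $n=qs/2$ coordinates into consecutive blocks $B_1,\dots,B_q$ of length $s/2$. Let $\mathbb M$ consist of the unions of two distinct blocks, and take $K=s+\log\binom q2$.

**Theorem 3.4.** *For this model, let $m\ge CK$ and $w=0$. There is a fixed unit vector $x^*\in\mathcal M$ for which the following holds with probability at least $1-Ce^{-cK}$. Some unit vector $\hat x^0\in\mathcal M$ satisfies*

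$$\operatorname{corr}(\hat x^0,x^*)\ge c(K/m)^{1/6},$$

*yet Algorithm 1, started at any positive multiple of $\hat x^0$ of norm at most $2$, has $\operatorname{dist}(x^t,x^*)\ge0.99$ for every $t$ and every $L$. If $\log q\le s$, then $\hat x^0$ can be fixed before $A$ is drawn.*

The multiple of $\hat x^0$ nearest to $\pm x^*$ is at distance at most $1-c(K/m)^{1/3}$. Thus (4) is also sharp up to constants, for large $K$. Since $s$ and $q$ are arbitrary, sharpness holds whichever term of $K$ dominates.

### 3.3 Initialization of Model-based CoPRAM

When $\alpha$ is small, Theorem 3.4 gives a reason to improve a guess $u$ before running Algorithm 1. We combine a projected power step, as in [11, 12], with a restricted eigenvector computation, as in [1, 2]. Splitting the observations at a threshold follows [17].

Discard one sample if $m$ is odd. Put $\chi_i=1$ for the larger half of the $y_i$ and $\chi_i=-1$ for the rest, and set

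$$M=\frac1m\sum_i\chi_ia_ia_i^\top.$$

Choose $\hat S\in\mathbb M$ maximizing $\|(Mu)_{\hat S}\|$. Let $x^0$ be a top eigenvector of the principal submatrix of $M$ on $\hat S$, extended by zero and scaled to length $\|y\|/\sqrt m$.

**Proposition 3.5.** *Suppose all members of $\mathbb M$ have size $s$, and $w=0$. Fix $x^*\in\mathcal M$ and $u\in\mathbb R^n$ with $\operatorname{corr}(u,x^*)\ge\alpha$. If*

$$m\ge C\Big(s+\frac{\ell+\sqrt{s\ell}}{\alpha^2}\Big),$$

*then with probability at least $1-Ce^{-\ell}$ we have $\operatorname{corr}(x^0,x^*)\ge1/2$, and Algorithm 1 converges linearly from $x^0$ to $\pm x^*$.*

This bound is always $O(K/\alpha^2)$, with no factor $\log m$. It is of smaller order when $\ell\ll s$ and $\alpha\ll1$.

## 4 Conclusions

Model-based CoPRAM converges from every initial point in the model whose correlation exceeds $C(K/m)^{1/6}$, and this order cannot be improved over the class of structured sparsity models. Our lower bound is for block sparsity. We have not determined whether the exponent is also sharp for trees or for ordinary sparsity with large $s$, nor have we treated approximate projections.

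## A Appendix

**Note:** We normalize $\|x^*\|=1$. Besides scalar Gaussian, chi-square and binomial tail bounds, we use three standard facts.

- For a $p\times d$ standard Gaussian matrix $H$, with probability at least $1-2e^{-t}$ every unit $v$ satisfies $\big|\|Hv\|-\sqrt p\big|\le\sqrt d+\sqrt{2t}$ [18, Corollary 5.35].
- For $0<r\le1$, the unit sphere in $\mathbb R^d$ has an $r$-net of size at most $(3/r)^d$ [18, Lemma 5.2].
- (Bernstein.) Suppose $\mathbb E|X|^p\le\frac{p!}2v\,b^{p-2}$ for all integers $p\ge2$. With probability at least $1-2e^{-t}$, the mean of $m$ independent copies of $X$ is within $\sqrt{2vt/m}+bt/m$ of $\mathbb EX$ [19, Theorem 2.10].

### A.1 Proof of Lemma 3.2

Put $k=\eta^2m\ge K$. The family $\mathbb W$ has at most $e^{5k}$ members, each of size at most $5s$. Part (a) follows by applying the Gaussian matrix bound to the columns in $W\cup W'$, for all $W,W'\in\mathbb W$. In particular, $\|Ah\|^2\le2m\|h\|^2$ for the vectors $h$ in (a).

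**Small sets of rows.** Let $\sigma=\eta^{3/2}$, so that $k\le\sigma m$. There are at most $\exp(C\sigma m\log(1/\sigma))$ sets $I\subseteq[m]$ with $|I|\le2\sigma m$. By the matrix bound and a union bound, outside an event of probability $Ce^{-k}$,

$$\|(Ah)_I\|^2\le C\sigma\log(1/\sigma)\,m\|h\|^2\le C\eta^{6/5}m\|h\|^2 \tag{5}$$

for all such $I$ and all $h$ supported in a member of $\mathbb W$.

**Sign changes.** Let $J=\lceil\log_2\eta^{-3}\rceil$. For $0\le j\le J$, form $\mathcal N_j$ by taking a $2^{-j}$-net of the unit sphere on each member of $\mathbb M$. Form $\mathcal V_j$ in the same way from $\mathbb W$. Both have size at most $e^{C(j+1)k}$.

For a unit vector $\bar x$, we have $\mathbb P(|a^\top\bar x|\le\sigma/4)\le\sigma/4$. By Chernoff's bound, at most $\sigma m/2$ rows satisfy this inequality, except with probability $e^{-\sigma m/12}$. Since $\sigma m=k\eta^{-1/2}$ and $\eta_0$ is small, this holds for all $\bar x\in\mathcal N_J$ except with probability $e^{-k}$.

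Suppose $x\in\mathcal M$ is within $2\eta^3$ of $\bar x\in\mathcal N_J$. A sign disagreement in any other row requires $|a_i^\top(x-\bar x)|>\sigma/4$. Therefore

$$\#\{i:\operatorname{sign}(a_i^\top x)\ne\operatorname{sign}(a_i^\top\bar x)\}\le\frac{\sigma m}2+\frac{128\eta^6m}{\sigma^2}\le\sigma m. \tag{6}$$

For (d), choose $\bar x\in\mathcal N_J$ within $\eta^3$ of $x^*$. By (6), the signs of $Ax$ and $Ax^*$ disagree on a set $I$ of size at most $2\sigma m$. On this set, $|a_i^\top x^*|\le|a_i^\top(x-x^*)|$. The left side of (d) is thus at most $2\|(A(x-x^*))_I\|$, and (5) applies.

**Chaining.** Consider triples $\omega=(x,x^*,v)$ of unit vectors, with $x,x^*\in\mathcal M$ and $v$ supported in a member of $\mathbb W$. The distance between triples is the largest distance between corresponding components. Define

$$F_\omega(a)=\operatorname{sign}(a^\top x)\,|a^\top x^*|\,a^\top v,\qquad Z_\omega=\frac1m\sum_iF_\omega(a_i)-\mathbb EF_\omega=\langle E(x,x^*),v\rangle.$$

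Let $\omega,\omega'$ be at distance $r$, and put $X=F_\omega-F_{\omega'}$. The two sign factors disagree with probability at most $r/2$. Hölder's inequality and Gaussian moment bounds give

$$\|X\|_{L^1}\le Cr^{1/2},\qquad \|X\|_{L^4}\le Cr^{2/9},\qquad \|X\|_{L^p}\le Cp\quad(p\ge1),$$

where the second bound uses $\frac14=\frac29+\frac1{36}$. By Cauchy–Schwarz, $\mathbb E|X|^p\le\|X\|_{L^4}^2(Cp)^{p-2}$ for integers $p\ge2$.

Let $\Theta_j=\mathcal N_j\times\mathcal N_j\times\mathcal V_j$. Apply Bernstein's inequality with $t=C(j+1)k$. Except with probability $Ce^{-k}$, we have $|Z_\omega|\le C\eta$ on $\Theta_0$, and

$$|Z_\omega-Z_{\omega'}|\le C\big(r^{2/9}\sqrt{j+1}\,\eta+(j+1)\eta^2\big) \tag{7}$$

for all $j\le J$ and all $\omega,\omega'\in\Theta_0\cup\dots\cup\Theta_j$ at distance $r$.

For an arbitrary $\omega$, choose $\omega_j\in\Theta_j$ within distance $2^{-j}$, on the same admissible supports. Replacing $x$ by its level-$J$ approximation changes the empirical mean by at most $\frac2m\|(Ax^*)_I\|\|(Av)_I\|$, where $I$ is the set in (6). By (5), this is at most $C\eta^{6/5}$. Replacing $x^*$ and $v$ changes it by at most $C\eta^3$. The expectations differ by at most $C\eta^{3/2}$. Hence $|Z_\omega-Z_{\omega_J}|\le C\eta^{6/5}$.

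Summing (7) along the chain gives

$$|Z_\omega-Z_{\omega_j}|\le C\big(2^{-j/5}\eta+J^2\eta^2+\eta^{6/5}\big)\le C\eta(2^{-j}+\eta)^{1/5}. \tag{8}$$

Taking $j=0$ proves (b). For (c), choose $j\le J$ with $2^{-j}$ within a constant factor of $\|x-x'\|+\eta$. Apply (8) to $(x,x^*,v)$ and $(x',x^*,v)$, and apply (7) to their level-$j$ approximations. ∎

### A.2 The signal estimation step

**Lemma A.1.** *Suppose $\|(G-I)h\|_*\le\delta\|h\|$ for all $h$ supported in a member of $\mathbb W$, with $\delta\le1/16$. Start Model-based CoSaMP at $x$, with selected support $S$. Let $z$ be supported in $S\cup S^*$, where $S^*\in\mathbb M$, and put*

$$\zeta=A^\top(\tilde y-Az)/m,\qquad \nu=\|\zeta\|_*+\delta\|x-z\|.$$

*Then in every iteration,*

$$\|b-z\|\le8\nu,\qquad \|(b-z-\zeta)_\Gamma\|\le8\delta\nu. \tag{9}$$

*Proof.* Write $U=S\cup S^*$. We show inductively that the current estimate $x'$ satisfies

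$$\|x'_{U^c}\|\le2\nu,\qquad \|x'-z\|\le\|x-z\|+16\nu.$$

Both bounds hold initially. With $h=z-x'$, we have $r-h=\zeta+(G-I)h$, so $\|r-h\|_*\le2\nu$. The choice of $\Omega$ gives $\|r_{U\setminus\Omega}\|\le\|r_{\Omega\setminus U}\|$. Since $x'$ vanishes outside $\Gamma$,

$$\|z_{\Gamma^c}\|\le\|h_{U\setminus\Omega}\|\le\|h_{U^c}\|+4\nu\le6\nu.$$

The normal equations read

$$(b-z)_\Gamma=\zeta_\Gamma+\big((G-I)(z-b)\big)_\Gamma.$$

Thus $\|b-z\|\le7\nu+\delta\|b-z\|$, and (9) follows.

Finally, $\|b_{U^c}\|\le\|(b-z)_\Gamma\|\le2\nu$. Since $b_{S^+}$ is a nearest point of $\mathcal M$ to $b$, we also have $\|b_{S^+}-z\|\le\|x-b\|+\|b-z\|\le\|x-z\|+16\nu$. This closes the induction. ∎

### A.3 Proof of Theorem 3.1

Put $\mu=\|w\|/\sqrt m$. We use Lemma 3.2 at a small absolute level $\eta_1$ and at the level $\eta=c_0\alpha^3$, choosing $c_0$ after $\eta_1$. Both events hold with the stated probability, and the rest of the proof is deterministic.

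Choose the sign of $x^*$ so that $\langle x^0,x^*\rangle>0$, and let $S^*\in\mathbb M$ contain its support. Write $x$ for an outer iterate, $S$ for its selected support, and $x^+=b_{S^+}$ for the next outer iterate. We will use

$$\|x^+-x^*\|\le2\|b-x^*\|,\qquad \|A^\top\xi/m\|_*\le2\|\xi\|/\sqrt m\quad(\xi\in\mathbb R^m). \tag{10}$$

The first bound is the nearest-point property. The second follows from Lemma 3.2(a).

**Step 1: Very small errors.** Suppose $\|x-x^*\|\le\eta_1^3$, and apply Lemma A.1 with $z=x^*$. Parts (a) and (d) of Lemma 3.2 give $\nu\le C\eta_1^{3/5}\|x-x^*\|+2\mu$. Fix $\eta_1$ small enough that

$$\|x^+-x^*\|\le16\nu\le\tfrac12\|x-x^*\|+32\mu. \tag{11}$$

**Step 2: Comparison with the population step.** Suppose $0<\|x\|\le2$, and write

$$\hat x=x/\|x\|,\qquad \rho=\langle\hat x,x^*\rangle=\sin\varphi,\qquad \theta=\pi/2-\varphi.$$

Apply Lemma A.1 with $z=T(\hat x,x^*)$. Then

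$$\zeta=E(\hat x,x^*)+(I-G)z+A^\top(\operatorname{sign}(Ax)\circ w)/m,$$

so $\nu\le C(\eta+\mu)$. Consequently

$$d:=\frac\pi2b=\cos\varphi\;\hat x+\varphi\,x^*+f,\qquad \|f\|\le C(\eta+\mu). \tag{12}$$

Take $c_0$ and the noise constant small enough that $\mu\le1/192$ and

$$\|f\|\le\varepsilon:=\min(\alpha^3/100,\ \eta_1^3/30).$$

Since $\|z\|\le1$, we have $\|d\|\le2$ and $\|x^+\|\le2$.

**Step 3: The ball of radius $1/3$.** By (2), $z-x^*=\frac2\pi(\sin\theta\,\hat x-\theta x^*)$. The squared norm of the bracket is $\sin^2\theta-\theta\sin2\theta+\theta^2$. This vanishes at zero and has derivative $4\theta\sin^2\theta\le4\theta^3$, so it is at most $\theta^4$. By (10) and (12),

$$\|x^+-x^*\|\le\frac4\pi(\theta^2+\varepsilon). \tag{13}$$

If $h=\|x-x^*\|$ lies in $[\eta_1^3,1/3]$, then $\theta\le\arcsin h\le1.02h$. The right side of (13) is then at most $0.45h+0.05h$. Together with (11), this proves (3) throughout the ball of radius $1/3$, and shows that the iterates stay in that ball.

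Also, by (13), an iterate with $\theta\le1/3$ is followed by one in the ball. It remains to reach such an iterate.

**Step 4: The mass outside $S^*$ contracts.** Assume $\rho\ge\alpha$ and $\theta>1/3$. Then $\varphi\ge\rho$ and $\cos\varphi\ge0.3$. Set

$$\tau=\|\hat x_{(S^*)^c}\|,\qquad \lambda=\langle d,\hat x\rangle,\qquad \Lambda=\|d_{S^+}\|.$$

Since $\cos\varphi+\varphi\sin\varphi=1+\int_0^\rho\arcsin u\,du$, we obtain

$$\Lambda\ge\|d_S\|\ge\lambda\ge1+\rho^2/2-\|f\|. \tag{14}$$

In particular $\Lambda\ge1+\alpha^2/4$, so $x^+\ne0$ and $\hat x^+=d_{S^+}/\Lambda$. Restriction to $S^+$ cannot increase the norm outside $S^*$. Hence

$$\tau^+\le\frac{\tau+\varepsilon}{1+\alpha^2/4}. \tag{15}$$

**Step 5: The correlation does not decrease.** Keep the assumptions of Step 4, and let $\Delta=\hat x^+-\hat x$. Then

$$\Lambda-\lambda=\langle d,\Delta\rangle=-\tfrac12\cos\varphi\,\|\Delta\|^2+\varphi(\rho^+-\rho)+\langle f,\Delta\rangle\le\varphi(\rho^+-\rho)+2\varepsilon^2.$$

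The last inequality comes from maximizing over $\|\Delta\|$. Since $0<\lambda\le\Lambda\le2$,

$$\varphi(\rho^+-\rho)\ge\tfrac14(\Lambda^2-\lambda^2)-2\varepsilon^2. \tag{16}$$

*Case 1: $\tau\ge\rho/10$.* We compare $S^+$ with $S$. Cauchy–Schwarz gives

$$\rho=\langle\hat x_{S^*},x^*_S\rangle\le\sqrt{1-\tau^2}\,\|x_S^*\|.$$

Therefore $\|x^*_S-\rho\hat x\|^2=\|x_S^*\|^2-\rho^2\ge\rho^2\tau^2$. Projecting $d_S$ orthogonally to $\hat x$, we find

$$\sqrt{\Lambda^2-\lambda^2}\ge\|d_S-\lambda\hat x\|\ge\varphi\rho\tau-\varepsilon\ge\alpha^3/10-\varepsilon\ge9\varepsilon.$$

So (16) gives $\rho^+\ge\rho$.

*Case 2: $\tau<\rho/10$.* We compare $S^+$ with $S^*$. Using $\tau\le\varphi/10$ and $\varepsilon\le\varphi/100$,

$$\begin{aligned}\Lambda^2-\lambda^2&\ge\|d_{S^*}\|^2-\lambda^2=\|d-\lambda\hat x\|^2-\|d_{(S^*)^c}\|^2\\&\ge(\varphi\cos\varphi-\varepsilon)^2-(\tau+\varepsilon)^2\ge0.072\,\varphi^2.\end{aligned}$$

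So (16) gives $\rho^+\ge(1+1/60)\rho$.

**Step 6: Conclusion.** By induction, $\rho_t\ge\alpha$ until the first time that $\theta_t\le1/3$. Up to that time, (15) gives

$$\tau_t\le(1+\alpha^2/4)^{-t}+4\varepsilon/\alpha^2\le(1+\alpha^2/4)^{-t}+\alpha/25.$$

After $C\alpha^{-2}\log(2/\alpha)$ steps this is below $\alpha/10$, and only Case 2 can occur. As $\rho_t\le1$, that case can last for at most $C\log(2/\alpha)$ further steps. Hence $\theta_t\le1/3$ is reached within the stated time, and Step 3 completes the proof. ∎

### A.4 Proof of Theorem 3.4

Let $\eta=\sqrt{K/m}$, and work on the event of Lemma 3.2. Let $C_1\ge1$ be an absolute constant such that $\|f\|\le C_1\eta$ in (12) when $w=0$. With an absolute constant $c_1\in(0,1]$ chosen below, set

$$\beta=(c_1\eta/40)^{1/3},\qquad R=10C_1\eta/\beta^2,\qquad x^*=\beta e_1+\sqrt{1-\beta^2}\,e_s.$$

Note that $1\in B_1$, $s\in B_2$ and $R\ge20\beta$. By enlarging the constant in $m\ge CK$, we can make $\beta$, $R$ and $\eta/\beta^2$ as small as needed.

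**Step 1: A persistent error direction.** For a unit vector $\hat x$, the vector $\zeta$ used in deriving (12) is

$$\zeta(\hat x)=E(\hat x,x^*)+(I-G)T(\hat x,x^*).$$

Put $g=\zeta(e_1)$. Then $g=A^\top\xi/m$, where $\xi=\operatorname{sign}(Ae_1)\circ y-AT(e_1,x^*)$.

The entries of $\xi$ are independent and subgaussian. For small $\beta$, they satisfy $\mathbb E\xi_i^2=1-\|T(e_1,x^*)\|^2\ge1/2$. Thus $\|\xi\|^2\ge m/4$ except with probability $Ce^{-cm}$. Moreover, $\xi$ depends only on columns $1$ and $s$ of $A$. Given these columns, the entries of $g$ in $B_3,\dots,B_q$ are independent centered Gaussians of variance $\|\xi\|^2/m^2$.

For a suitable absolute $c_1$, with probability at least $1-Ce^{-cK}$ some $j\ge3$ therefore satisfies $\|g_{B_j}\|\ge2c_1\eta$. We check this in two cases, writing $\hat g=g_{B_j}/\|g_{B_j}\|$ and also choosing a unit vector $u$ on $B_j$.

- If $\log q\le s$, then $K\le3s$. Take $j=3$ and use the lower tail of $\chi^2_{s/2}$. Let $u$ be any fixed unit vector on $B_3$. Then $\langle u,\hat g\rangle\ge-1/2$ except with probability $Ce^{-cs}$.
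- If $\log q>s$, then $K\le3\log q$. The largest of $q-2$ independent standard Gaussians exceeds $\sqrt{\log q}$ except with probability $C/q$. Take the corresponding block, and let $u=\hat g$.

In either case, $v=(u+\hat g)/\|u+\hat g\|$ is supported in $B_j$ and satisfies

$$\langle u,v\rangle\ge1/2,\qquad \langle g,v\rangle\ge c_1\eta.$$

**Step 2: An invariant region.** Consider iterates with $0<\|x\|\le2$ and selected support $S=B_1\cup B_j$, whose normalizations satisfy

$$\hat x_1>0,\qquad \|\hat x-\hat x_1e_1\|\le R,\qquad \langle\hat x,v\rangle\ge10\beta. \tag{17}$$

The vector $\hat x^0=\sqrt{1-400\beta^2}\,e_1+20\beta u$ satisfies (17). Throughout this region,

$$\beta/2\le\rho\le\beta,\qquad \varphi\le2\beta,\qquad \cos\varphi\ge1-\beta^2.$$

Parts (a) and (c) of Lemma 3.2 and the Lipschitz property of $T$ give

$$\|\zeta(\hat x)-g\|_*\le C\eta(R+\eta)^{1/5}.$$

Consider an inner CoSaMP iteration whose current selected support is $S$. Equation (12) holds for its least-squares solution, and $\Gamma\supseteq S$. By the second bound in (9),

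$$\langle f,v\rangle\ge\frac\pi2\big(c_1\eta-C\eta(R+\eta)^{1/5}-C\eta^2\big)\ge c_1\eta.$$

It follows from (12) that $\|d_{B_1}\|\ge d_1\ge1/2$ and $\|d_{B_j}\|\ge\langle d,v\rangle\ge9\beta$. On every other block, $d$ has norm at most $\varphi+C_1\eta\le3\beta$. So the pruning step selects $S$ again. By induction, all $L$ inner iterations do so.

For the last inner iteration, (12) and (14) give

$$1+\beta^2/10\le\Lambda=\|d_S\|\le1+\varphi\beta+C_1\eta\le1+3\beta^2.$$

Hence $\hat x_1^+>0$. Since $x_S^*=\beta e_1$, the definitions of $R$ and $\beta$ give

$$\|\hat x^+-\hat x_1^+e_1\|\le\frac{R+C_1\eta}{1+\beta^2/10}=R,\qquad \langle\hat x^+,v\rangle\ge\frac{10\beta(1-\beta^2)+40\beta^3}{1+3\beta^2}=10\beta.$$

The region is therefore invariant. Every iterate vanishes on $B_2$, so $\operatorname{dist}(x^t,x^*)\ge\sqrt{1-\beta^2}\ge0.99$. The initial correlation is at least $\beta/2=c(K/m)^{1/6}$. ∎

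### A.5 Proof of Proposition 3.5

Take $\|u\|=1$ and $\rho=\langle u,x^*\rangle\ge\alpha$. Put $Y=Ax^*$ and $\kappa=\frac1m\sum_i\chi_iY_i^2$.

Except with probability $Ce^{-cm}$, we have $\|Y\|^2\le2m$, at least $m/4$ of the $|Y_i|$ are at most $1/2$, and at least $m/4$ are at least $1$. Since $\kappa$ is the mean absolute deviation of the $Y_i^2$ about their median, this gives $\kappa\ge3/16$.

Condition on such a $Y$. For a fixed unit $v\perp x^*$, the vector $H=Av$ is standard Gaussian. Because $\sum_i\chi_i=0$,

$$v^\top Mx^*=\frac1m\sum_i\chi_iY_iH_i,\qquad v^\top Mv=\frac1m\sum_i\chi_i(H_i^2-1).$$

Let $V$ be a fixed subspace of dimension $p$, with orthogonal projector $P_V$, and let $p+t\le m$. Gaussian tails, Bernstein's inequality and a $1/4$-net give, except with probability $Ce^{-t}$,

$$\|P_V(M-\kappa x^*x^{*\top})P_V\|\le C\sqrt{(p+t)/m}. \tag{18}$$

Take $V=\operatorname{span}(x^*,u)$. The vector $\chi\circ Au$ depends only on $AP_V$, which is independent of $AP_{V^\perp}$. So we may write $P_{V^\perp}Mu=\gamma P_{V^\perp}g$, where $\gamma=\|Au\|/m$ and $g$ is standard Gaussian in $\mathbb R^n$.

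Except with probability $Ce^{-\ell}$, we have $1/2\le\gamma\sqrt m\le2$ and $\|P_Vg\|\le C\sqrt\ell$. Together with (18), this gives

$$Mu/\gamma=\lambda x^*+g+f,\qquad \lambda=\kappa\rho/\gamma\ge c\alpha\sqrt m,\qquad \|f\|\le C\sqrt\ell.$$

Let $D=\ell+\sqrt{s\ell}$. By a union bound, except with probability $Ce^{-\ell}$, all $S\in\mathbb M$ satisfy $\big|\|g_S\|^2-s\big|\le CD$ and $|\langle g,x_S^*\rangle|\le C\sqrt\ell$. Expanding the square gives

$$\Big|\|(Mu/\gamma)_S\|^2-s-\lambda^2\|x_S^*\|^2\Big|\le C(D+\lambda\sqrt\ell)\le\lambda^2/4.$$

The last step uses the assumed sample size. Comparing $\hat S$ with a member containing the support of $x^*$ yields $\|x^*_{\hat S}\|^2\ge1/2$.

Finally, apply (18) to the coordinate subspace of every member of $\mathbb M$, with $t=2\ell$. The unit top eigenvector $\hat x^0$ on $\hat S$ then satisfies

$$\kappa\langle\hat x^0,x^*\rangle^2\ge\kappa/2-C\sqrt{K/m}\ge\kappa/4.$$

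Also $\|x^0\|\le2$ and $m\ge CK$. Theorem 3.1 is uniform in the initial point, so it applies with correlation $1/2$ on the same measurements. ∎
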